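# Two Parameters Suffice: The Expressive Power of Learnt Persistence on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelines such as D-GRIL learn a bifiltration on a graph in the expectation that two parameters see more than one. We prove a strong form of this expectation. For every $c$, networks of a fixed order that stack $2$-parameter persistence layers over finite fields identify every graph whose colour classes have at most $c$ vertices. With one parameter, with GRIL as the readout, or in characteristic zero, the order must grow linearly with the number of vertices, already for $c=4$. Further parameters add nothing to a layer. Our readout is stable, piecewise affine and computable in polynomial time. The proof rests on a local-to-global theorem for cosets of arbitrary finite groups.

## 1 Introduction

Persistent homology is often added to graph neural networks to supply information that message passing misses. Hofer et al. (2020) learn the filter function together with the rest of the model. Mukherjee et al. (2024) extend this to bifiltrations by differentiating the vectorization GRIL of Xin et al. (2023). Their experiments support the view that a learnt bifiltration is more informative than a prescribed one. They leave open what the second parameter can contribute in principle, and how much of that GRIL retains.

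The usual yardstick for such questions is the Weisfeiler–Leman (WL) hierarchy, which bounds message passing of every order (Xu et al., 2019; Morris et al., 2019). Its second level identifies all graphs with colour classes of size at most three (Immerman and Lander, 1990). No fixed level does so for size four (Cai et al., 1992). The expressive power of scalar filtrations and their variants has been studied by Horn et al. (2022), Immonen et al. (2023), Ballester and Rieck (2025) and Ji et al. (2026).

In this paper, we show that the second parameter removes the obstruction of Cai et al. for colour classes of every bounded size.

- Networks of order $k(c)$ with $2$-parameter, degree-$0$ persistence layers identify all graphs with colour classes of size at most $c$ (Theorem 4.8, our main result).
- The same networks need order $\Omega(n)$ if they use one parameter, rank invariants, GRIL, or characteristic zero (Theorem 4.5).
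- We determine exactly what one layer sees. A single bifiltration is as informative as all colour-based filtrations with any number of parameters (Theorem 4.3). It separates graphs that no fixed WL level separates, even in the lower-star setting of D-GRIL (Theorem 4.4).

Several ingredients have precedents. Subspace configurations occur in $2$-parameter modules in Carlsson and Zomorodian (2009). Linear algebra in characteristic two separates the graphs of Cai et al. (Dawar et al., 2009). Module isomorphism has been used as a graph isomorphism test by Derksen (2013) and Dawar and Holm (2017). Bounded colour classes admit polynomial-time isomorphism tests (Babai, 1979; Furst et al., 1980), but these choose generators of permutation groups and are not equivariant. Choice-free methods are known for abelian colour classes (Abu Zaid et al., 2014) and for classes of size at most five (Lichter and Schweitzer, 2021).

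The test that our networks run is a prime-field version of the cohomological consistency test of Ó Conghaile (2022). Several related relaxations fail on coset problems (Berkholz and Grohe, 2017; Lichter and Pago, 2025). Linear relaxations of fixed level succeed for particular groups such as $D_4$ (Barto et al., 2026). To our knowledge, the success of the iterated test for all groups (Theorem 4.7) is new.

## 2 Overview

Place the vertex colours of a graph on one antichain in $\mathbb R^2$ and the edge colours on a second antichain above it. The resulting $H_0$ module stores the span of each vertex class and the boundary space of each edge class, all inside one vector space. Homomorphisms from a fixed module, which we call a *probe*, are then the solutions of a linear system on the graph. We turn the dimension of this solution space into a piecewise affine landscape.

Ordinary ranks and $2$-parameter generalized ranks of graph filtrations do not depend on the coefficient field. In characteristic zero, the second WL level already determines the whole module. Hence all these invariants stay inside the WL hierarchy, while probes over finite fields can leave it.

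To recognize a graph $X$, a network keeps a list of isomorphisms between a few colour classes of $X$ and the corresponding classes of its input. It deletes an entry whenever that entry fails to extend to a formal linear combination of local isomorphisms over some $\mathbb F_p$. Most of our work goes into showing that a true isomorphism exists if anything survives.

## 3 Background

Section 3.1 fixes notation for persistence, Section 3.2 recalls the WL hierarchy, and Section 3.3 defines the networks.

### 3.1 Multiparameter persistent homology

A *$d$-filtration function* $f$ on a graph assigns a point of $\mathbb R^d$ to every vertex and edge, with each edge above its endpoints. The homology of its sublevel graphs over a field $\mathbb F$ gives persistence modules in degrees $0$ and $1$. We write $M_f$ for the module in degree $0$, and $\mathbb F[R]$ for the vector space with basis $R$.

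In a vertex-coloured graph, the colour of an edge is the unordered pair of colours of its ends. A *rule* assigns a point of $\mathbb R^d$ to each vertex colour and each edge colour, monotonically. It thus defines a filtration function on every graph with these colours. Lower-star filtrations of learnt vertex features are examples.

The *generalized rank* of a diagram of vector spaces is the rank of the canonical map from its limit to its colimit. For a $2$-parameter module and a finite interval of a grid, it equals the generalized rank of a zigzag along the boundary of the interval (Dey et al., 2024). GRIL is computed from such ranks.

### 3.2 The Weisfeiler–Leman hierarchy

Input graphs are finite, simple and vertex-labelled. The *multiplicity* of a graph is the size of the largest class produced by colour refinement, starting from the labels.

In a round of the bijective $m$-pebble game on $X$ and $Y$, Spoiler lifts a pair of pebbles and Duplicator chooses a bijection $V(X)\to V(Y)$. Spoiler then places the pair on a vertex and its image. We write $X\equiv_m Y$ if Duplicator can ensure that the pebbles always define a label-preserving partial isomorphism. This holds exactly when $(m-1)$-dimensional WL does not separate the graphs (Cai et al., 1992; Hella, 1996).

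Let $B$ be a connected cubic graph and $t\in\mathbb F_2^{V(B)}$. The graph $X_t$ has two kinds of vertices:

- $(e,0)$ and $(e,1)$, labelled $e$, for each edge $e$ of $B$;
- $(v,\alpha)$, labelled $v$, for each vertex $v$ of $B$ and each assignment $\alpha$ of bits to its three edges with sum $t_v$.

The vertex $(v,\alpha)$ is adjacent to $(e,\alpha_e)$ for each $e\ni v$. A *CFI pair* consists of $X_0$ and some $X_t$ with $\sum_v t_v=1$. Both have multiplicity at most four.

**Proposition 3.1** (Cai et al., 1992). *There are $\varepsilon>0$ and CFI pairs on arbitrarily large numbers $n$ of vertices such that $X_0\equiv_{\lfloor\varepsilon n\rfloor}X_t$.*

### 3.3 Persistence networks

The *tuple graph* $X^{[k]}$ has as vertices all tuples of vertices of $X$ of length $0,\dots,k$. Each tuple is joined to its proper subsequences.

**Definition 3.2** (Persistence network). A network of *order* $k$ keeps a state $h(s)$ on every tuple. Initially, $h(s)$ records the labels, equalities and adjacencies among the entries of $s$. A layer replaces $h(s)$ by a function of:

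1. the state $h(s)$;
2. the multiset of states of the neighbours of $s$, each tagged by the ways in which one tuple is a subsequence of the other;
3. finitely many *readouts*, that is, isomorphism invariants of the persistence modules obtained by applying a rule to $X^{[k]}$ coloured by $t\mapsto(h(t),\mathbf 1[t=s])$.

The output is the final state of the empty tuple. The network *identifies* $X$ if its output on $X$ differs from its output on every graph not isomorphic to $X$.

As is customary, update functions and rules are arbitrary. On graphs of bounded size with finitely many labels, multilayer perceptrons realize them exactly.

## 4 Expressive power of learnt persistence

We introduce the readout in Section 4.1 and study one layer in Section 4.2. Section 4.3 gives the lower bounds, and Section 4.4 the completeness theorem. Full proofs are in Appendix A.

### 4.1 Probe landscapes as piecewise affine maps

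The following definition combines Hom-dimension invariants (Blanchette et al., 2024) with persistence landscapes (Bubenik, 2015).

**Definition 4.1** (Probe landscape). A *probe* is a finitely presented $2$-parameter module $P$. Put $N_t=\operatorname{Hom}(P,M_f(\,\cdot+(t,t)))$. For $j\ge1$, let
$$\lambda^P_j(f)=\sup\Big(\{0\}\cup\{\epsilon\in[0,1]:\operatorname{rank}(N_{1/2-\epsilon}\to N_{1/2+\epsilon})\ge j\}\Big).$$

**Proposition 4.2.** *The map $f\mapsto\lambda_j^P(f)$ is $1$-Lipschitz for the supremum norm and piecewise affine. Over a fixed finite field, it is computable in polynomial time. If $f$ and $P$ have integer grades, then $\lambda^P_j(f)\ge1/2$ when $\dim\operatorname{Hom}(P,M_f)\ge j$, and $\lambda_j^P(f)=0$ otherwise.*

An *antichain rule* sends vertex colours into an antichain $\{a_i\}\subset\mathbb Z_{<0}^2$ and edge colours into an antichain $\{b_e\}\subset\mathbb Z_{>0}^2$. Let $V$ be the vertex set and $V_i$ the set of vertices placed at $a_i$. Let $B_e$ be the span of the boundaries of the edges placed at $b_e$. Then
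$$M_f(a_i)=\mathbb F[V_i],\qquad M_f(0)=\mathbb F[V],\qquad M_f(b_e)=\mathbb F[V]/B_e.\tag{1}$$

A generator of a probe at $a_i$ therefore stands for an unknown $\mu_i\in\mathbb F[V_i]$. A relation equating two generators at $b_e$ requires the difference of their unknowns to lie in $B_e$. Suppose the edges at $b_e$ are the pairs $\{v,\pi(v)\}$ for a map $\pi:R\to R'$ between disjoint sets of vertices. For $\mu\in\mathbb F[R]$ and $\mu'\in\mathbb F[R']$, we then have
$$\mu-\mu'\in B_e\iff\pi_*\mu=\mu'.\tag{2}$$

### 4.2 A single layer

**Theorem 4.3.** *Let two coloured graphs have the same number of edges of each colour. Fix a field $\mathbb F$ and an injective antichain rule. The following are equivalent.*

1. *The degree-$0$ modules of the two graphs under this rule are isomorphic.*
2. *Some linear isomorphism $\mathbb F[V]\to\mathbb F[V']$ carries each $\mathbb F[V_i]$ onto $\mathbb F[V_i']$ and each $B_e$ onto $B'_e$.*
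3. *For every $d$ and every $d$-parameter rule, the modules of the two graphs are isomorphic in degrees $0$ and $1$.*

The next result needs neither tuples nor depth.

**Theorem 4.4.** *For arbitrarily large $n$, there are $n$-vertex graphs $X\equiv_{\Omega(n)}Y$, of degree and multiplicity at most four, with the following property. For a lower-star bifiltration depending only on vertex labels, one probe landscape over $\mathbb F_2$ is at least $1/2$ on $X$ and zero on $Y$.*

### 4.3 Readouts that stay inside the hierarchy

**Theorem 4.5.** *Consider a network of order $k$ in which every readout is a function of one of the following:*

1. *modules with any number of parameters in characteristic zero;*
2. *$1$-parameter modules, or rank invariants with any number of parameters, over any field;*
3. *generalized ranks of $2$-parameter modules over finite grid intervals, over any field. This includes GRIL.*

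*The network gives equal outputs on $X$ and $Y$ whenever $X\equiv_{4k}Y$. Hence such networks need order $\Omega(n)$ to identify all graphs of multiplicity at most four on at most $n$ vertices.*

*Overview of the proof:* Over $\mathbb Q$, each $B_e$ is the image of a Laplacian, and a trace argument gives condition 2 of Theorem 4.3. The ranks in the other cases do not depend on the field.

### 4.4 Completeness for bounded multiplicity

Fix $c\ge2$. Let $X$ and $Y$ have colour classes $X_i$ and $Y_i$ with $|X_i|=|Y_i|\le c$. For a set $T$ of colours, let $X[T]$ be the subgraph induced on those colours.

**Definition 4.6** (Consistent family). A *consistent family of level $\ell$* assigns to each $T$ with $|T|\le\ell$ a set $R_T$ of colour-preserving isomorphisms $X[T]\to Y[T]$, subject to two conditions.

1. The family is closed under restriction.
2. For every $s\in R_T$ and every prime $p\le c$, there are vectors $\mu_U\in\mathbb F_p[R_U]$, for all $|U|\le\ell$, that are compatible under the linearized restriction maps and satisfy $\mu_T=s$.

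**Theorem 4.7.** *For every $c$ there is a computable $\ell(c)$ such that $X\cong Y$ whenever a nonempty consistent family of level $\ell(c)$ exists.*

*Overview of the proof:* The sets $R_T$ can be taken to be cosets. We descend a normal series of bounded length and construct global solutions modulo each term. The induction maintains, in all characteristics $p\le c$ at once, that every linear relation among local functions on these solutions has a local derivation. Nonabelian layers present no obstruction. An abelian layer of exponent $q$ presents one, which we remove by a Sylow argument in characteristic $q$ and by averaging in the other characteristics.

We now state the main theorem.

**Theorem 4.8.** *For every $c$ there is $k=k(c)$ such that every graph $X$ of multiplicity at most $c$ is identified by a network of order $k$. All its readouts are probe landscapes of degree-$0$, $2$-parameter modules over the fields $\mathbb F_p$ with $p\le c$. For fixed $c$, the depth and the number and size of the probes are polynomial in $|V(X)|$.*

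Running these networks in parallel gives the following.

**Corollary 4.9.** *On any finite set of graphs of multiplicity at most $c$, every isomorphism-invariant function is computed by a $2$-parameter persistence network of order $k(c)$.*

### 4.5 Practical Considerations

Probe landscapes are Lipschitz and piecewise affine. These are the two properties that Mukherjee et al. (2024) use to train through GRIL, so probes can take its place in their pipeline.

Our results concern what a network can represent, and they do not show that training finds the required rules or probes. Our bound on $k(c)$ is very large. Theorem 4.5 concerns filtered graphs and makes no claim about higher-dimensional complexes.

## 5 Conclusion

On graphs of bounded multiplicity, passing from one parameter to two lowers the order needed for completeness from linear to constant. The gain requires positive characteristic and a readout that sees more than generalized ranks. The growth of the best $k(c)$ remains open. We do not expect a bound independent of $c$, since the related invertible-map tests are incomplete at every fixed order (Dawar et al., 2023).

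## References

- F. Abu Zaid, E. Grädel, M. Grohe, W. Pakusa. Choiceless polynomial time on structures with small abelian colour classes. MFCS, 2014.
- L. Babai. Monte-Carlo algorithms in graph isomorphism testing. Technical report, Université de Montréal, 1979.
- R. Ballester, B. Rieck. On the expressivity of persistent homology in graph learning. Learning on Graphs, 2025.
- L. Barto, M. Hadek, D. Zhuk. Toward a uniform algorithm and uniform reduction for constraint problems. Preprint, 2026.
- C. Berkholz, M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. SODA, 2017.
- B. Blanchette, T. Brüstle, E. Hanson. Homological approximations in persistence theory. Canad. J. Math., 2024.
- P. Bubenik. Statistical topological data analysis using persistence landscapes. JMLR, 2015.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
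- G. Carlsson, A. Zomorodian. The theory of multidimensional persistence. Discrete Comput. Geom., 2009.
- A. Dawar, E. Grädel, M. Lichter. Limitations of the invertible-map equivalences. J. Logic Comput., 2023.
- A. Dawar, M. Grohe, B. Holm, B. Laubner. Logics with rank operators. LICS, 2009.
- A. Dawar, B. Holm. Pebble games with algebraic rules. Fund. Inform., 2017.
- H. Derksen. The graph isomorphism problem and approximate categories. J. Symbolic Comput., 2013.
- T. Dey, W. Kim, F. Mémoli. Computing generalized rank invariant for 2-parameter persistence modules via zigzag persistence and its applications. Discrete Comput. Geom., 2024.
- M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. FOCS, 1980.
- L. Hella. Logical hierarchies in PTIME. Inform. and Comput., 1996.
- C. Hofer et al. Graph filtration learning. ICML, 2020.
- M. Horn et al. Topological graph neural networks. ICLR, 2022.
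- N. Immerman, E. Lander. Describing graphs: a first-order approach to graph canonization. Complexity Theory Retrospective, 1990.
- J. Immonen, A. Souza, V. Garg. Going beyond persistent homology using persistent homology. NeurIPS, 2023.
- M. Ji, I. Roy, V. Garg. Contraction and hourglass persistence for learning on graphs, simplices, and cells. arXiv:2604.17548, 2026.
- M. Lichter, B. Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. ICALP, 2025.
- M. Lichter, P. Schweitzer. Canonization for bounded and dihedral color classes in choiceless polynomial time. CSL, 2021.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
- S. Mukherjee, S. Samaga, C. Xin, S. Oudot, T. Dey. D-GRIL: End-to-end topological learning with 2-parameter persistence. arXiv:2406.07100, 2024.
- A. Ó Conghaile. Cohomology in constraint satisfaction and structure isomorphism. MFCS, 2022.
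- C. Xin, S. Mukherjee, S. Samaga, T. Dey. GRIL: A 2-parameter persistence based vectorization for machine learning. TAG-ML, 2023.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Formal Definitions and Proofs

### A.1 Probes and single layers

*Proof of Proposition 4.2.* If $\|f-f'\|_\infty\le\delta\le\epsilon$, then $N_{1/2-\epsilon}\to N_{1/2+\epsilon}$ factors through $N'_{1/2-\epsilon+\delta}\to N'_{1/2+\epsilon-\delta}$. This gives the Lipschitz bound.

A presentation of $P$ exhibits $N_t$ as the kernel of a map between direct sums of spaces $M_f(u+(t,t))$, where $u$ runs over the grades in the presentation. These spaces change only when $t$ is a coordinate of some $f(\sigma)-u$. There are polynomially many such values, so Gaussian elimination computes the landscape in polynomial time. Moreover, its value is always $0$, $1$, or $\pm(t-1/2)$ for such a $t$. A continuous selection from finitely many affine functions on the polyhedral cone of filtration functions is piecewise affine.

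For integer grades, $N_t$ is constant on $[0,1)$. This gives the last assertion. ∎

*Proof of Theorem 4.3.* By (1), $\mathbb F[V_i]$ is the image of $M_f(a_i)\to M_f(0)$, and $B_e$ is the kernel of $M_f(0)\to M_f(b_e)$. Hence 1 implies 2.

Assume 2. The spaces of $1$-chains of colour $e$ in the two graphs have equal dimension and surject onto $B_e$ and $B'_e$. So the isomorphism $B_e\to B'_e$ lifts to an isomorphism between them. We obtain a colour-preserving isomorphism of chain complexes. It restricts to every sublevel graph of every rule, which proves 3. Finally, 1 is a special case of 3. ∎

*Proof of Theorem 4.4.* Take a CFI pair from Proposition 3.1 and an injective antichain rule. Let $P$ have one generator for each label, and equate the generators of each incident pair $v,e$ at the grade of their edge colour. By (2), $\operatorname{Hom}(P,M_f)$ consists of the families $(\mu_v,\mu_e)$ in which $\mu_v$ pushes forward to $\mu_e$ whenever $v\in e$.

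Send $\mu_v$ to its total weight $w$ and the three weights $y_e$ of the sets $\{\alpha:\alpha_e=1\}$. This map has a one-dimensional kernel, and its image is given by $\sum_e y_e=t_vw$. Compatibility says that the two ends of each $e$ have the same $w$ and $y_e$. Since $B$ is connected,
$$\dim\operatorname{Hom}(P,M_f)=|V(B)|+\dim\Big\{(w,y):\sum_{e\ni v}y_e=t_vw\text{ for all }v\Big\}.$$
For $t=0$, the variable $w$ is free. For $\sum_vt_v=1$, adding the equations forces $w=0$. The two dimensions differ by one, and Proposition 4.2 applies.

Now subdivide each edge by a vertex labelled with the colour of that edge and placed at its grade. The lower-star filtration has the same module as before. Each new vertex corresponds to one ordered pair $((v,\alpha),(e,\alpha_e))$, so two pebbles on the old graph simulate one on the new. The subdivided graphs therefore remain $\equiv_{\Omega(n)}$-equivalent. ∎

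### A.2 Proof of Theorem 4.5

We first show that two coloured graphs $Z\equiv_3Z'$ have the same readouts of the three listed kinds, under every rule.

**Characteristic zero.** Consider the diagonal projections onto the vertex colours and the Laplacians of the edge colours. These matrices have equal entries at $(u,v)$ and $(u',v')$ whenever the pairs form a winning position for Duplicator. The third pebble shows that this property passes to products. Hence all words in the matrices have equal traces on $Z$ and $Z'$.

The matrices are rational and symmetric, so they define semisimple representations over $\mathbb Q$. Semisimple representations with equal traces in characteristic zero are isomorphic. The image of the Laplacian of colour $e$ is $B_e$, and its trace is twice the number of edges of that colour. Theorem 4.3 now applies over $\mathbb Q$, and hence over every field of characteristic zero.

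**Ranks.** A $1$-parameter module is determined by its ranks, and an ordinary rank is the generalized rank of a two-term zigzag. By Section 3.1, it suffices to show that the generalized rank of a zigzag of subgraphs $Z_0,\dots,Z_m$ is independent of the field.

In degree $1$, all maps are inclusions inside the cycle space of $Z$. The limit is the cycle space of $\bigcap_iZ_i$, and it injects into the colimit. Its dimension does not depend on the field.

In degree $0$, form a layered graph on the sets $\pi_0(Z_i)$ by joining each component to its images. The zigzag splits over the connected pieces of this graph. Each piece has a one-dimensional colimit, and an element of the limit maps to its total weight, which is the same in all layers. A piece that misses a layer thus contributes zero.

If a piece meets every layer, send a unit flow along a path from the first layer to the last. Assign to each vertex the net flow passing through it from left to right, using outflow in the first layer and inflow in the last. This is an element of the limit of weight one. So the generalized rank counts the pieces that meet every layer.

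**Networks.** We claim that $h(s)=h(s')$ in every layer whenever $(s,s')$ is a winning position in the $4k$-pebble game. This holds initially.

For the induction step, keep the pebbles on $s,s'$ fixed and form three blocks of $k$ further pebbles. When a block is lifted, Duplicator's successive bijections define a length-preserving bijection between the tuples of $X$ and those of $Y$. It preserves states, by induction. It also preserves equality and subsequence relations with all pebbled tuples. Thus the messages at $s$ and $s'$ agree, and the two marked tuple graphs are $\equiv_3$-equivalent. By the first part, the readouts agree as well.

Taking $s$ and $s'$ empty proves the first assertion. Proposition 3.1 gives the second. ∎

### A.3 Proof of Theorem 4.7

Throughout this subsection, all fields have prime characteristic at most $c$.

**Cosets.** A union of consistent families is consistent, so we may take $R$ to be the largest one. The maps $s_1s_2^{-1}s_3$ with $s_i\in R_T$ also form a consistent family. Indeed, the required vectors are the images of the tensor products of the vectors for $s_1,s_2,s_3$. By maximality, $R_T$ is closed under this operation.

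All restriction maps are onto, since each $s\in R_U$ is the pushforward of a vector in $\mathbb F_p[R_T]$ for every $T\supseteq U$. In particular, all $R_T$ are nonempty. Hence $R_T$ is a coset of a group $\Gamma_T\le\prod_{i\in T}\operatorname{Sym}(X_i)$, which acts simply transitively on it from the right. The restrictions $\Gamma_T\to\Gamma_U$ are onto, and $|\Gamma_T|\le(c!)^{|T|}$.

**A normal series.** For a finite simple group $\Sigma$, let $O^\Sigma(\Gamma)$ be the smallest normal subgroup of $\Gamma$ whose quotient is a direct power of $\Sigma$. It is characteristic, and any surjection $\Gamma\to\Gamma'$ carries it onto $O^\Sigma(\Gamma')$.

Fix a list $\Sigma_0,\dots,\Sigma_{J-1}$ that runs $c!$ times through the simple quotients of subgroups of $\operatorname{Sym}(c)$. For any finite group, put
$$\Gamma^{(0)}=\Gamma,\qquad\Gamma^{(j+1)}=O^{\Sigma_j}(\Gamma^{(j)}).$$
Each pass through the list shrinks every nontrivial subgroup of $\operatorname{Sym}(c)$. Restricting to single colours shows that $\Gamma_T^{(J)}=1$ for all $T$. At *stage $j$* we write
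$$Q_T=R_T/\Gamma_T^{(j)},\qquad G_T=\Gamma_T/\Gamma_T^{(j)}.$$
The group $G_T$ acts simply transitively on $Q_T$.

**Local sums.** An *$r$-local sum* is a formal sum $F=\sum_{|T|\le r}f_T$ of functions $f_T:R_T\to\mathbb F$. It is *on $Q$* if each $f_T$ factors through $Q_T$. We multiply functions on $R_T$ and $R_U$ by pulling both back to $R_{T\cup U}$, and extend bilinearly.

A sum is *$\kappa$-null* if it is a linear combination of differences between a function on $R_U$ and its pullback to $R_T$, where $U\subseteq T$ and $|T|\le\kappa$. Vector-valued sums are treated coordinatewise. As long as all levels are at most $\ell$, two facts hold.

- **(N1)** The product of a $\kappa$-null sum and an $r$-local sum is $(\kappa+r)$-null.
- **(N2)** A nonzero function on a single $R_T$ is not null.

The first is immediate. For the second, choose $s$ with $f_T(s)\ne0$ and take the vectors $\mu_U$ of Definition 4.6. The functional $F\mapsto\sum_U\langle\mu_U,f_U\rangle$ kills null sums and sends $f_T$ to $f_T(s)$.

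**Definition A.1** (Model). An *$(r,\kappa)$-model* of stage $j$, where $r\le\kappa\le\ell$, is a finite group $A$ acting simply transitively from the right on a nonempty set $S$. It comes with homomorphisms $A\to G_T$ and equivariant maps $S\to Q_T$, $x\mapsto x_T$, for $|T|\le r$, all compatible with restriction. We require:

- **(M)** Over every field, each $r$-local sum on $Q$ that vanishes on $S$ is $\kappa$-null.

Applying (M) and (N2) to the indicator function of a point of $Q_T$ gives:

- **(O)** If (M) holds in even one characteristic, then $S\to Q_T$ and $A\to G_T$ are onto for $|T|\le r$.

**Proposition A.2.** *For all $j\le J$ and $r\ge1$ there is a computable $\kappa=\kappa(c,j,r)$ such that an $(r,\kappa)$-model of stage $j$ exists whenever $\ell\ge\kappa$.*

This implies Theorem 4.7. Take $j=J$ and $r=2$. A point of $S$ then gives bijections $X_i\to Y_i$ that preserve adjacency and non-adjacency within and between all classes.

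The next lemma lets us impose equations on a model. For a prime $q\le c$, call an $\mathbb F_q[A]$-module *$a$-pure* if it satisfies two conditions:

- it is a direct sum of irreducible modules, each pulled back from some $G_T$ with $|T|\le a$;
- the images of $A$ on these irreducible modules all have the same order.

**Lemma A.3.** *Let $r^+=2r+a+ac(c!)^{a+2r}$, and let $(A,S)$ be an $(r^+,\kappa)$-model with $\ell\ge\kappa+r^+$. Let $A$ act affinely on an $\mathbb F_q$-space $W$ with $a$-pure linear part. Let $\Phi$ be a $\kappa$-null, $W$-valued, $a$-local sum on $Q$ whose evaluation $\varphi:S\to W$ is equivariant. Then $S'=\varphi^{-1}(0)$ and the stabilizer $A'$ of $0$ form an $(r,\kappa+r^+)$-model.*

*Proof.* **Step 1: the image of $\varphi$.** Let $C$ be the kernel of the linear action. It acts by translations through a homomorphism $\tau:C\to W$, whose image $W_C$ is a submodule. We claim that $\varphi(S)\subseteq W_C$.

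Suppose not. By semisimplicity, there are $x\in S$ and an irreducible quotient $\pi:W\to\rho$ with $\pi(W_C)=0$ and $\pi\varphi(x)\ne0$. Let $\rho$ be pulled back from $G_T$, where $|T|\le a$. In coordinates on $\rho$, consider
$$\Psi=\mathbf 1_{x_T}\prod_i\big(1-(\pi\Phi)_i^{q-1}\big).$$
This sum is $r^+$-local, because $\dim\rho\le(c!)^a$. By (N1), it differs from $\mathbf 1_{x_T}$ by a null sum. By (N2) and (M), it cannot vanish on $S$. So some $x'\in S$ has $x'_T=x_T$ and $\pi\varphi(x')=0$.

The element taking $x'$ to $x$ is trivial in $G_T$, and it acts on $\rho$ by a nonzero translation. Let $C_\rho$ be the kernel of the linear action on $\rho$. By irreducibility, the translation homomorphism $C_\rho\to\rho$ is onto. It is $A$-equivariant and kills $C$. Thus $\rho$ is isomorphic to a chief factor of $A/C$.

Now $C=\bigcap_\sigma C_\sigma$, where $\sigma$ runs over the irreducible summands of $W$. All the groups $A/C_\sigma$ have one order, say $\nu$. Intersect the $C_\sigma$ one at a time and apply the Jordan–Hölder theorem. This shows that $\rho$ is $A$-isomorphic to a chief factor $N/N'$ of some $A/C_\sigma$. Since this factor is abelian, the nontrivial group $N$ acts trivially on it. Hence $|A/C_\rho|<\nu$, contradicting purity.

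The claim follows. Since $\varphi(S)$ is invariant under translation by $W_C$, it equals $W_C$. Therefore $S'$ is nonempty, $A'$ acts simply transitively on it, and $|A:A'|=|W_C|$ is a power of $q$.

**Step 2: characteristic $q$.** A Sylow $q$-subgroup $D$ of $C$ maps onto $W_C$. Choose a basis $w_1,\dots,w_m$ of $W_C$ and elements $g_i\in D$ with $\tau(g_i)=-w_i$. Extend the dual basis to functionals on $W$. Applying them to $\Phi$ gives null sums $\Phi_i$, with values $\varphi_i(x)\in\{0,\dots,q-1\}$. For every $x\in S$,
$$xg_1^{\varphi_1(x)}\cdots g_m^{\varphi_m(x)}\in S'.$$

Let $F$ be a $2r$-local sum on $Q$ that vanishes on $S'$. The action $(gF)(x)=F(xg)$ preserves locality. In the identity $(g_1^{\varphi_1(x)}\cdots g_m^{\varphi_m(x)}F)(x)=0$, substitute
$$g_i^{\varphi_i(x)}=1+\sum_{t=1}^{q-1}\mathbf 1[\varphi_i(x)=t]\,(g_i^t-1)$$
and expand.

In characteristic $q$, the augmentation ideal of a $q$-group of order $N$ has zero $N$th power. The image of $D$ in each relevant $G_T$ has order at most $(c!)^{2r}$. So any product of that many factors $g_i^t-1$ kills $F$. Also, for $t\ne0$, the indicator $\mathbf 1[\varphi_i=t]$ is a polynomial in $\varphi_i$ of degree $q-1$ without constant term.

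The expansion therefore gives an $r^+$-local sum $F+\sum_i\Phi_iF_i$ that vanishes on $S$, where each $F_i$ is $r^+$-local. By (M) and (N1), $F$ is $(\kappa+r^+)$-null. By (O), $A'$ maps onto $G_T$ for $|T|\le2r$.

**Step 3: characteristic $p\ne q$.** It suffices to show that an $r$-local sum on $Q$ vanishing on $S'$ vanishes on $S$. Let $M$ be the $A$-module of functions on $S$ given by $r$-local sums on $Q$. Its composition factors are pulled back from groups $G_T$ with $|T|\le r$. They remain irreducible under $A'$, by Step 2.

The functions in $M$ that vanish on $S'$ form an $A'$-submodule. Suppose it is nonzero. Then it contains the image of an $A'$-linear embedding $\iota:\sigma\to M$, where $\sigma$ is one of these composition factors.

The composition factors of the $A$-module $E=\operatorname{Hom}_{\mathbb F}(\sigma,M)$ are pulled back from groups $G_T$ with $|T|\le2r$. In each of them, every $A'$-fixed vector is therefore $A$-fixed. Since $p\nmid|A:A'|$, we can average $A'$-fixed vectors over $A/A'$.

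Let $\iota'$ be $\iota$ minus its average. It is $A'$-fixed and has average zero. If $\iota'\ne0$, take the first term of a composition series of $E$ that contains it. Its image in the corresponding factor is nonzero and $A$-fixed, yet has average zero. This is impossible, so $\iota$ is $A$-linear.

The image of $\iota$ is now an $A$-invariant space of functions that vanish at a point of $S$. By transitivity it is zero, a contradiction. ∎

*Proof of Proposition A.2.* We use induction on $j$. At stage $0$, each $Q_T$ is a point, and a one-point model works.

For the step from $j$ to $j+1$, write $\widetilde Q_T$ and $\widetilde G_T$ for the objects of stage $j+1$. The group $L_T=\Gamma_T^{(j)}/\Gamma_T^{(j+1)}$ is a direct power of $\Sigma=\Sigma_j$. It acts simply transitively on each fibre of $\widetilde Q_T\to Q_T$, and the restrictions $L_T\to L_U$ are onto. Choose sections $\sigma_T:Q_T\to\widetilde Q_T$. Writing $\bar y$ for the image of $y$ in $Q_T$, define $z_T:\widetilde Q_T\to L_T$ by
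$$y=\sigma_T(\bar y)\,z_T(y).$$

Below, *bounded* means bounded by a computable function of $c,j,r$. We write $F\sim F'$ if $F-F'$ is null at a bounded level. We take a model $(A,S)$ of stage $j$ whose first parameter is bounded and large enough for the sums that occur. The localities of those sums depend only on $c$ and $r$, so this choice is not circular.

Put $a=r$ if $\Sigma$ is nonabelian, and $a=2r$ otherwise. Let $\widetilde S$ be the set of pairs $(x,(y_T)_{|T|\le a})$ in which $x\in S$ and the $y_T\in\widetilde Q_T$ are compatible lifts of the $x_T$. Define $\widetilde A$ in the same way from $A$ and the $\widetilde G_T$. If $\widetilde S$ is nonempty, then $\widetilde A$ acts simply transitively on it. We must prove nonemptiness and (M).

**Case 1: $\Sigma$ is nonabelian.** Call a maximal normal subgroup of $L_T$ a *factor at $T$*. The factors are the kernels of the coordinate projections of $L_T$, and they pull back injectively along restrictions. For $|T|,|U|\le r$, identify a factor at $T$ with a factor at $U$ if their pullbacks to $T\cup U$ agree. Passing to a union of three sets shows that this is an equivalence relation.

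Let $\mathcal E$ be the set of classes, and $\mathcal E(T)$ the set of classes occurring at $T$. For each class $e$, choose a representative $N_e\lhd L_{T_e}$. Let $z_e$ be $z_{T_e}$ modulo $N_e$, with values identified with $\Sigma$. The set
$$T^+=T\cup\bigcup_{e\in\mathcal E(T)}T_e$$
has bounded size, and $U\subseteq T$ implies $U^+\subseteq T^+$.

The map $L_{T^+}\to\Sigma^{\mathcal E(T)}$ is onto and has the same kernel as $L_{T^+}\to L_T$. So on each fibre of $\widetilde Q_{T^+}\to Q_{T^+}$, the coordinates $(z_e)_{e\in\mathcal E(T)}$ take all values and determine $y|_T$. Hence there are maps
$$\theta_T:Q_{T^+}\times\Sigma^{\mathcal E(T)}\to\widetilde Q_T,\qquad y|_T=\theta_T\big(\bar y,(z_e(y))_e\big).$$
They are compatible with restriction, so they define a map $S\times\Sigma^{\mathcal E}\to\widetilde S$. In particular, $\widetilde S$ is nonempty.

Let $F$ be an $r$-local sum on $\widetilde Q$ that vanishes on $\widetilde S$. Fix a basis of $\mathbb F^\Sigma$ containing the constant $1$. Pull each term of $F$ back to $T^+$ and expand it using $\theta_T$. This gives
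$$F\sim\sum_m m(z)F_m.$$
Here the $m$ are distinct products of basis functions, each in boundedly many of the $z_e$. The $F_m$ are sums on $Q$ of bounded locality.

The right side vanishes on $S\times\Sigma^{\mathcal E}$, and the $m$ are linearly independent. So each $F_m$ vanishes on $S$. By (M) and (N1), $F\sim0$.

**Case 2: $\Sigma=\mathbb Z/q$.** We write the $L_T$ additively. Conjugation makes $L_T$ a $G_T$-module.

*The obstruction.* With indices $U\subseteq T$ and $|T|\le a$, define an $A$-linear map
$$\partial:\bigoplus_TL_T\to\bigoplus_{U\subseteq T}L_U,\qquad(\partial z)_{U,T}=z_T|_U-z_U.$$
Define $b_{U,T}:Q_T\to L_U$ by $\sigma_T(x)|_U=\sigma_U(x|_U)\,b_{U,T}(x)$. For arbitrary lifts $y_T$ of the $x_T$, the defect $\delta=b+\partial z$ satisfies $y_T|_U=y_U\,\delta_{U,T}$. So the lifts are compatible exactly when $\delta=0$. Each component of $b+\partial z$ becomes zero when pulled back to $R_T$. Thus, as local sums,
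$$b+\partial z\sim0.\tag{3}$$

Let $W=\operatorname{coker}\partial$, and let $\Phi$ be the image of $b$ in $W$. This is an $a$-local sum on $Q$, and it is null by (3). The zero set $S'$ of its evaluation $\varphi:S\to W$ is the image of $\widetilde S$ in $S$.

Let $g\in A$ have arbitrary lifts $h_T\in\widetilde G_T$. Replacing $y_T$ by $y_Th_T$ changes the defect by the affine map
$$\delta_{U,T}\mapsto h_U^{-1}\,\delta_{U,T}\,h_T|_U.$$
Lifts of the identity act by translations in $\operatorname{im}\partial$. Hence $A$ acts affinely on $W$, and $\varphi$ is equivariant.

*Removing the obstruction.* The module $W$ is a quotient of a direct sum of modules $L_U$ of bounded dimension. Its radical series therefore has bounded length. Split each semisimple layer according to the order of the image of $A$ on its irreducible summands. There are at most $(c!)^a$ possible orders. We obtain a filtration of bounded length
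$$W=W^0\supseteq W^1\supseteq\dots\supseteq0$$
with $a$-pure quotients.

Let $S_i=\varphi^{-1}(W^i)$, and let $A_i$ be the setwise stabilizer of $W^i$. Suppose $(A_i,S_i)$ is a model with sufficiently large first parameter. By (O), $A_i$ has the same image as $A$ in each $G_T$ with $|T|\le a$. So $W^i/W^{i+1}$ is still $a$-pure for $A_i$.

Compose $\Phi$ with any linear map $W\to W^i/W^{i+1}$ that extends the quotient map on $W^i$. Lemma A.3 then shows that $(A_{i+1},S_{i+1})$ is a model. After boundedly many steps, $S'$ is a model, with first parameter as large as we need below. In particular, $\widetilde S$ is nonempty.

*Property (M) in characteristic $q$.* Let $F$ be an $a$-local sum on $\widetilde Q$ that vanishes on $\widetilde S$. It is a polynomial of bounded degree in the coordinates of $z$, with $a$-local sums on $Q$ as coefficients.

Choose a linear map $\beta$ with $\partial\beta\partial=\partial$, and put $u=z-\beta\partial z$. This local sum takes values in $\ker\partial$, and (3) gives $z\sim u-\beta b$. The coordinates of $u$ in a basis of $\ker\partial$ satisfy $u_i^q=u_i$ as formal sums, by the Frobenius identity. Substitution yields
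$$F\sim\sum_m m(u)F_m.$$
Here the $m$ are distinct monomials of bounded degree with all exponents below $q$. The $F_m$ are sums on $Q$ of bounded locality.

The same identity holds pointwise on $\widetilde S$, since $b+\partial z=0$ there. Moreover, $(x,y)\mapsto(x,u)$ is a bijection $\widetilde S\to S'\times\ker\partial$. The monomials $m$ are linearly independent functions on $\ker\partial$, so each $F_m$ vanishes on $S'$. Hence $F\sim0$.

By (O), $\widetilde A$ maps onto $\widetilde G_T$ for $|T|\le2r$. Consequently, $K=\widetilde A^{(j)}$ maps onto $\widetilde G_T^{(j)}=L_T$ for these $T$.

*Property (M) in characteristic $p\ne q$.* Nullity is unaffected by field extension, so we may assume that the field is algebraically closed. Let $F$ be an $r$-local sum on $\widetilde Q$ that vanishes on $\widetilde S$. Split each term into eigenfunctions of $L_T$, and group these by the character $\psi$ through which $K$ acts. This gives $F=\sum_\psi F^\psi$. Distinct eigenspaces are independent, so each $F^\psi$ vanishes on $\widetilde S$.

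Fix $\psi$ and one term of $F^\psi$, defined on $\widetilde Q_U$, with $L_U$-character $\chi$. The function $v=\chi(z_U)$ has the same character and is nowhere zero. For any term $f$ of $F^\psi$ on $\widetilde Q_T$, the quotient $f/v$ on $\widetilde Q_{T\cup U}$ is $K$-invariant. Since $K$ maps onto $L_{T\cup U}$, this quotient is a function on $Q_{T\cup U}$.

Thus $F^\psi\sim vF'$, where $F'$ is a $2r$-local sum on $Q$ that vanishes on $S'$. It follows that $F'\sim0$, and hence $F\sim0$.

In both cases, we take $\kappa(c,j+1,r)$ larger than all the levels used. This proves Proposition A.2 and Theorem 4.7. ∎

### A.4 Proof of Theorem 4.8

We may assume $c\ge2$. Let $\ell=\ell(c)$, $k=c\ell$ and $n=|V(X)|$. We describe the network on an input $Y$.

**Initialization.** Message passing between tuples of lengths one and two performs $n$ rounds of colour refinement. The empty tuple compares the resulting class sizes with those of $X$, and the network rejects if they differ. Every tuple then reads the refined colours of its entries.

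Order the vertices of $X$. For $|T|\le\ell$, let $x_T$ list the vertices of $X[T]$ in this order. Isomorphisms $X[T]\to Y[T]$ correspond to the tuples of $Y$ that have the same colours, equalities and adjacencies as $x_T$. Give these tuples the state $T$, and call all other tuples *dead*. Let $R_T$ be the set of tuples currently in state $T$. The network now alternates two layers.

**First layer.** A tuple dies if one of its restrictions is dead. This uses only message passing. Afterwards, $R$ is closed under restriction. For $U\subsetneq T$, the edges between $R_T$ and $R_U$ are exactly the pairs $\{s,s|_U\}$.

**Second layer.** A tuple $s\in R_T$ dies if it fails condition 2 of Definition 4.6. To test this, use the following antichain rule.

- Unmarked tuples in state $U$ are placed at $a_U$.
- The marked tuple is placed at $a_*$, and the remaining dead tuples at a further point.
- Edges between states $U$ and $U'$ are placed at $b_{U,U'}$, regardless of the mark. Edges with a dead end are placed at a further point.

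Let $P_T$ have a generator $g_U$ at $a_U$ for each $U\ne T$, and a generator $g_T$ at $a_*$. For each $U'\subsetneq U$, impose $g_U=g_{U'}$ at $b_{U,U'}$. Let $P'_T$ be the quotient of $P_T$ by $g_T$.

By (1) and (2), $\operatorname{Hom}(P_T,M_f)$ is the space of compatible families $(\mu_U)$ with $\mu_T\in\mathbb F_p\,s$. Its subspace $\operatorname{Hom}(P'_T,M_f)$ is given by $\mu_T=0$. So $s$ passes the test for $p$ exactly when the two dimensions differ. By Proposition 4.2, the probe landscapes determine both dimensions.

**Correctness.** There are $O(n^k)$ tuples, so the states stabilize after $O(n^k)$ layers. The surviving tuples form a consistent family, and no member of a consistent family is ever deleted. The network accepts if the empty tuple survives.

If $Y\cong X$, the restrictions of an isomorphism form a consistent family, so the network accepts. If the network accepts, Theorem 4.7 gives $Y\cong X$. The number of probes, their sizes and the required landscape indices are all polynomial in $n$. ∎
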